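# Shared Noise Gives Digital Diffusion Networks a Dimension-Free Polynomial Rate of Convergence on Submodular Energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A digital diffusion network minimizes an energy on $[0,1]^r$ by parallel gradient steps, perturbed by noise that is independent from node to node. Its known rate of convergence is logarithmic. We show that for submodular energies with bounded first and second derivatives, the same recursion has a polynomial rate once all nodes receive the *same* noise. We use the arctangent sigmoid, suitable constant gains and a randomized stopping rule. With one fair coin toss per step for the whole network, the expected energy per node after at most $n$ steps exceeds that of the best vertex by $O(n^{-1/32})$. A shared square wave gives $O(n^{-1/6})$. The constants depend only on the derivative bounds, and not on $r$ or on the energy barriers. The same rates hold for the minimum over the whole cube if each variable is represented by several nodes. Conversely, symmetric noise that is independent across nodes, Cauchy noise included, needs $e^{\Omega(r)}$ steps on some energy of this class, whatever the gains. For two-region images in Gaussian noise, the network finds the exact MAP segmentation with high probability in polynomially many steps.

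**Key words:** Global optimization, Diffusion network, Rate of convergence, Common noise, Submodularity, Image estimation

## 1. Introduction

This paper concerns how much a diffusion network can be accelerated by the choice of its noise. The network of Wong (1991) assigns one processor to each coordinate of an energy $\mathcal E:[0,1]^r\to\mathbb R$ and evolves by

$$dv_\alpha=-f(v_\alpha)\,\partial_\alpha\mathcal E(v)\,dt+Tf'(v_\alpha)\,dt+\sqrt{2Tf(v_\alpha)}\,dw_\alpha,\qquad \alpha\le r. \tag{1.1}$$

The Brownian motions $w_\alpha$ are independent, so that the Gibbs distribution at temperature $T$ is invariant. Cai et al. (1995) and Yin et al. (2000) developed a discrete-time version for image estimation, where $r$ is very large.

Yin and Kelly (2002) studied its rate of convergence and obtained an error of order $(\ln k)^{-1/2}$ after $k$ steps. They singled out the improvement of this rate as the main open problem and suggested Cauchy-type noise.

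Later work shows where the difficulty lies. The bounds for Langevin annealing (Tang and Zhou, 2021) and for its restarted variants (Kontoyiannis and Meyn, 2026) are governed by energy barriers, which may grow with $r$. Cauchy noise was proposed by Szu and Hartley (1987), but without an acceptance test it weights wells by their width and not their depth (Pavlyukevich, 2007). Engquist et al. (2022) obtain algebraic rates in fixed dimension by letting the noise depend on the current value of the objective, which a node of the network does not know.

We change a different hypothesis, the independence of the noise across nodes. Suppose that $\mathcal E$ is submodular, that is, its mixed partial derivatives are nonpositive, and that its derivatives are bounded as in (A1) below. Such energies may have exponentially many local minima and barriers of order $r$. They include the two-region segmentation energy of Yin and Kelly, after reflection of half of its coordinates.

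We prove that if one random bit per step is broadcast to all nodes and the gains are chosen suitably, the network reaches the energy of the best vertex at a polynomial rate per node, uniformly in $r$. With several nodes per variable it reaches the minimum over the cube at the same rate. If either the sharing or the submodularity is dropped, exponentially many steps may be needed.

The mechanism is not thermal activation. In suitable coordinates the shared noise translates the state along the diagonal. Averaging a submodular energy along that direction produces a convex function, and the network descends this function.

Several ingredients are known.

- Dither averages a nonlinearity (Zames and Shneydor, 1976), and Orvieto et al. (2022) view correlated noise in gradient descent as smoothing.
- The extension of Lovász (1983) is an average over a common threshold, and our averaged energy is a smooth form of it.
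- An oscillating uniform field is used in hysteretic optimization (Zaránd et al., 2002). That field varies slowly, and the resulting state is in general not a ground state, even for ferromagnets (Alava et al., 2005).
- Dedicated algorithms minimize submodular energies with better complexity than ours (Greig et al., 1989; Ishikawa, 2003; Bach, 2019).

What is new here is that the annealing recursion itself, applied to the nonconvex energy and with no sorting or energy evaluation, becomes a polynomial-time method.

Section 2 specifies the algorithm. Section 3 proves the main theorem. Section 4 treats minimization over the whole cube, decreasing step sizes and lower bounds. Section 5 applies the results to images, and Section 6 concludes. Throughout, $K$ is an absolute constant whose value may change from line to line.

## 2. Recursive algorithm

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, sum and maximum norms. The indicator vector of $A\subset\{1,\dots,r\}$ is $1_A$, and $\mathbf 1=(1,\dots,1)$. Scalar functions act on vectors componentwise.

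Take $f(v)=\pi^{-1}\sin^2\pi v$. This corresponds to the arctangent sigmoid and is the choice of Yin and Kelly (2002, Remark 4.2). The digital diffusion network is

$$v_{\alpha,k+1}=v_{\alpha,k}-af(v_{\alpha,k})\,\partial_\alpha\mathcal E(v_k)+cf'(v_{\alpha,k})+b\sqrt{f(v_{\alpha,k})}\,W_{\alpha,k},\qquad v_{\alpha,0}=\tfrac12. \tag{2.1}$$

We use the following assumptions.

**(A1)** $\mathcal E\in C^2([0,1]^r)$, and for each $\alpha$, $|\partial_\alpha\mathcal E|\le1$ and $\sum_\gamma|\partial_\alpha\partial_\gamma\mathcal E|\le1$.

**(A2)** $\partial_\alpha\partial_\gamma\mathcal E\le0$ whenever $\alpha\ne\gamma$.

REMARK 2.1. If the bounds in (A1) hold with $L$ in place of 1, divide $a$ by $L$. The energy bounds below are then multiplied by $L$. For bounded local interactions, $L$ does not depend on $r$. No sign condition is imposed on $\partial_\alpha^2\mathcal E$.

The noise is shared: $W_{\alpha,k}=W_k\in\{-1,1\}$ for all $\alpha$. Put $S_k=W_0+\dots+W_{k-1}$. Fix an integer $N$, the reciprocal of the desired accuracy, and set

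$$a=\frac{h}{\pi\rho N},\qquad b=\frac{\sinh h}{\sqrt\pi},\qquad m=\frac{4N^2}{h}. \tag{2.2}$$

The remaining parameters and the budget $n$ are given by one of three designs.

| Design | $\{W_k\}$ | $c$ | $h$ | $\rho$ | $n$ |
|---|---|---|---|---|---|
| I | square wave | $(\cosh h-1)/(2\pi)$ | $N^{-1}$ | $2$ | $32N^6$ |
| II | square wave | $b^2/2$ | $N^{-4}$ | $2$ | $32N^9$ |
| III | i.i.d. fair signs | $(\cosh h-1)/(2\pi)$ | $N^{-7}$ | $N^{12}$ | $N^{32}$ |

The square wave has period $4m$. It equals $+1$ for $m$ steps, $-1$ for $2m$ steps, and $+1$ for $m$ steps.

Let $k_0=0$, and let $k_j$ be the time of the $(j\rho)$th return of $S_k$ to zero. Independently of each other and of the noise, draw $J$ uniformly from $\{N^3,\dots,2N^3-1\}$ and $Z$ uniformly from $\{0,\dots,N/h-1\}$. The algorithm stops at

$$\nu=\min\big\{n,\ \inf\{k\ge k_J:S_k=Z\}\big\}. \tag{2.3}$$

Neither the gains, nor the noise, nor $\nu$ depends on $\mathcal E$ or on $r$.

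REMARK 2.2. Design II keeps the relations $b^2=2aT$ and $c=aT$ of (1.1). Design III keeps the Bernoulli noise used by Yin and Kelly at each node, but makes it common to all nodes and takes $c\approx b^2/4$.

Define $\kappa=|2\pi c-(\cosh h-1)|$. Then $\kappa=0$ in Designs I and III, and $\kappa=\cosh h\,(\cosh h-1)\le h^2$ in Design II. For $N\ge10$, all three designs satisfy

$$a,\kappa\le h\le\frac1N,\qquad h^2\rho\le\frac2{N^2},\qquad \frac{\pi a\rho}{h}=\frac1N. \tag{2.4}$$

## 3. Rates of convergence

Let $\mathcal E_*$ be the minimum of $\mathcal E$ over $\{0,1\}^r$, and let $\widehat v$ denote a vertex nearest to $v$.

THEOREM 3.1. *There are absolute constants $K$ and $N_0$ with the following property. Under* (A1) *and* (A2), *for every $r$, every $N\ge N_0$ and each of the three designs,*

$$E\,\mathcal E(\widehat v_\nu)-\mathcal E_*\le\frac{Kr}{N},\qquad E\,\mathcal E(v_\nu)-\mathcal E_*\le\frac{Kr}{N},\qquad E|v_\nu-\widehat v_\nu|_1\le\frac{Kr}{N}. \tag{3.1}$$

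*Thus the error per node is at most $Kn^{-1/6}$, $Kn^{-1/9}$ and $Kn^{-1/32}$ in Designs I, II and III, respectively.*

We first find coordinates in which the noise is additive. We then average the recursion over the intervals $[k_j,k_{j+1})$ and analyze the result with a Liapunov function.

### 3.1. A CHANGE OF VARIABLES

Let $\psi(y)=(2/\pi)\arctan e^y$ and $p(y)=\psi'(y)=1/(\pi\cosh y)$. Then $p$ is an even probability density, and

$$|p'|\le p,\qquad p(y+u)\le e^{|u|}p(y),\qquad p(y)\le e^{-|y|},\qquad \psi(-|y|)\le e^{-|y|}. \tag{3.2}$$

Write $v_k=\psi(y_k)$, so that $y_0=0$, and let $U(y)=\mathcal E(\psi(y))$. By (A1),

$$|\partial_\alpha U(y)|\le p(y_\alpha),\qquad \sum_\gamma|\partial_\alpha\partial_\gamma U(y)|\le2p(y_\alpha). \tag{3.3}$$

Consequently,

$$|\partial_\alpha U(y')-\partial_\alpha U(y)|\le Kp(y_\alpha)\,|y'-y|_\infty\quad\text{if }|y'-y|_\infty\le1. \tag{3.4}$$

LEMMA 3.2. *Assume* (A1) *and $a,\kappa\le h\le1/10$. Then the iterates stay in $(0,1)^r$, and*

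$$y_{k+1}=y_k+hW_k\mathbf 1-\pi a\nabla U(y_k)+e_k,\qquad |e_{\alpha,k}|\le K\big[(h^3+ah)\,p(y_{\alpha,k})+\kappa\big]. \tag{3.5}$$

*Proof.* Put $\phi=\pi v_{\alpha,k}$ and $z=\cos\phi$. Note that $\sin\phi=\pi p(y_{\alpha,k})$ and $y_{\alpha,k}=\ln\tan(\phi/2)$. One step of (2.1) replaces $\phi$ by $\phi+q\sin\phi$, where

$$q=W_k\sinh h+2\pi cz-\pi a\,\partial_\alpha U(y_k).$$

Since $|q|\le4h<1/2$, the new angle lies in $(0,\pi)$. For $|u|\le1/2$,

$$\frac{\sin(\phi+u\sin\phi)}{\sin\phi}=1+zu+O(u^2\sin^2\phi),$$

and this quantity is bounded away from zero. Hence, with $\Lambda(z,q)=\int_0^q(1+zu)^{-1}du$,

$$y_{\alpha,k+1}-y_{\alpha,k}=\int_0^q\frac{\sin\phi\,du}{\sin(\phi+u\sin\phi)}=\Lambda(z,q)+O(h^3\sin^2\phi).$$

Let $q_0=W_k\sinh h+z(\cosh h-1)$. Between $q$ and $q_0$ we have $\partial_q\Lambda=1+O(h)$, so

$$\Lambda(z,q)=\Lambda(z,q_0)-\pi a\,\partial_\alpha U(y_k)+O(ah\sin\phi+\kappa).$$

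It remains to bound the smooth function $R(z,h)=\Lambda(z,q_0)-hW_k$. We have $\Lambda(z,q)=q-zq^2/2+O(|q|^3)$ and $q_0=hW_k+zh^2/2+O(h^3)$. Thus, for every $z$, the Taylor expansion of $R$ in $h$ begins at third order, and so $\partial_zR=O(h^3)$.

At $z=\pm1$ we have $1+zq_0=e^{zhW_k}$ and $\Lambda(z,q_0)=z\ln(1+zq_0)$, so $R(\pm1,h)=0$. Therefore $|R|\le Kh^3(1-|z|)\le Kh^3\sin^2\phi$. □

The factor $p(y_{\alpha,k})$ in (3.5) is essential in Design III. It prevents errors from accumulating during long excursions of $S_k$.

### 3.2. THE AVERAGED RECURSION

Define

$$s(x)=\int_{-\infty}^{\infty}\nabla U(x+\theta\mathbf 1)\,d\theta. \tag{3.6}$$

By (3.3), $|s|_\infty\le1$, and the Jacobian of $s$ is symmetric with absolute row sums at most 2. Hence $s$ is 2-Lipschitz in the Euclidean norm.

Call an interval $k'\le k<k''$ a *sweep* if

1. $S_{k'}=S_{k''}=0$;
2. during the interval, $S_k$ visits each integer $z$ with $|z|<m$ between $\rho(1-1/N)$ and $\rho(1+1/N)$ times;
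3. its length $\Delta=k''-k'$ satisfies $\Delta\le e^N$ and $\kappa\Delta\le16/N^2$.

LEMMA 3.3. *Assume* (A1) *and* (2.4), *and let $N$ exceed an absolute constant. Let $[k',k'')$ be a sweep, and suppose that $x=y_{k'}$ satisfies $|x|_\infty\le3N^2$. Then*

$$|y_k-x-hS_k\mathbf 1|_\infty\le K/N\qquad(k'\le k\le k''), \tag{3.7}$$

*and*

$$y_{k''}=x-\frac1N\big(s(x)+\epsilon\big),\qquad|\epsilon|_\infty\le K/N\le\tfrac12. \tag{3.8}$$

*Proof.* Put $x_k=y_k-hS_k\mathbf 1$. By (3.5),

$$x_{k+1}=x_k-\pi a\nabla U(x_k+hS_k\mathbf 1)+e_k. \tag{3.9}$$

Let $P_\alpha=\sum_{k'\le k<k''}p(x_\alpha+hS_k)$. If $|S_k|\ge m$, then $|x_\alpha+hS_k|\ge N^2$. Such steps contribute at most $e^{N-N^2}\le N^{-2}$ to $P_\alpha$. Also, (3.2) gives $\sum_{z\in\mathbb Z}p(x_\alpha+hz)\le K/h$. Thus $P_\alpha\le K\rho/h$, and (2.4) yields

$$aP_\alpha\le K/N,\qquad (h^3+ah)P_\alpha+\kappa\Delta\le K/N^2. \tag{3.10}$$

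Suppose that $|x_i-x|_\infty\le1$ for $k'\le i<k$. For these $i$ we have $p(y_{\alpha,i})\le Kp(x_\alpha+hS_i)$. Summing (3.9) and using (3.3), (3.5) and (3.10) gives $|x_k-x|_\infty\le K/N$, which is at most 1 for large $N$. Induction proves (3.7).

Now sum the $\alpha$th component of (3.9) over the whole sweep. Each of the following operations changes the sum by at most $K/N^2$:

- discarding the $e_{\alpha,k}$, by (3.10);
- replacing $x_k$ by $x$ in the gradient, by (3.4), (3.7) and (3.10);
- discarding the steps with $|S_k|\ge m$;
- replacing each remaining number of visits by $\rho$, at a cost of $Ka(\rho/N)/h$.

What is left is

$$-\frac1N\sum_{|z|<m}h\,\partial_\alpha U(x+hz\mathbf 1).$$

By (3.2)–(3.4), the Riemann sum here differs from $s_\alpha(x)$ by at most $Kh+Ke^{-N^2}\le K/N$. Since $x_{k''}=y_{k''}$, this proves (3.8). □

### 3.3. ERROR BOUNDS

Assume (A1) and (A2) in this subsection. Put $F(A)=\mathcal E(1_A)-\mathcal E(0)$, which is a submodular set function. Its base polytope is

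$$B=\big\{s\in\mathbb R^r:\ \langle s,1_A\rangle\le F(A)\text{ for all }A,\ \ \langle s,\mathbf 1\rangle=F(\{1,\dots,r\})\big\}.$$

The constraints for singletons and their complements show that $B\subset[-1,1]^r$.

The first assertion of the next lemma is a continuous version of the greedy construction of Edmonds (1970). For multilinear $\mathcal E$ and $x=0$, (3.6) is the diagonal formula of Owen (1972).

LEMMA 3.4. *For every $x$, $s(x)\in B$. Moreover, for every $t>0$ and $\theta\in\mathbb R$,*

$$U(x+\theta\mathbf 1)-\mathcal E_*\le\Big|s(x)+\frac xt\Big|_1+\frac{r|\theta|}{t}+\sum_\alpha e^{-|x_\alpha+\theta|}. \tag{3.11}$$

*Proof.* Let $v^A(u)$ agree with $\psi(x+u\mathbf 1)$ on $A$ and vanish elsewhere. By (A2), lowering the coordinates outside $A$ cannot decrease $\partial_\alpha\mathcal E$ for $\alpha\in A$. Hence

$$\frac{d}{du}\mathcal E(v^A(u))=\sum_{\alpha\in A}p(x_\alpha+u)\,\partial_\alpha\mathcal E(v^A(u))\ge\sum_{\alpha\in A}\partial_\alpha U(x+u\mathbf 1),$$

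with equality when $A=\{1,\dots,r\}$. Integration over $u$ gives $s=s(x)\in B$. In particular,

$$\mathcal E_*-\mathcal E(0)\ge\sum_\alpha\min(s_\alpha,0).$$

On the other hand,

$$U(x+\theta\mathbf 1)-\mathcal E(0)=\sum_\alpha\int_{-\infty}^{\theta}\partial_\alpha U(x+u\mathbf 1)\,du.$$

By (3.2) and (3.3), the $\alpha$th integral is within $e^{-|x_\alpha+\theta|}$ of $s_\alpha I_{\{x_\alpha+\theta>0\}}$.

The difference $s_\alpha I_{\{x_\alpha+\theta>0\}}-\min(s_\alpha,0)$ is either $0$ or $|s_\alpha|$. It can be nonzero only if $s_\alpha(x_\alpha+\theta)\ge0$. It is therefore at most $|s_\alpha+(x_\alpha+\theta)/t|$. Summing over $\alpha$ gives (3.11). □

Let $s^*$ be the point of $B$ of least Euclidean norm. Then

$$\langle s-s^*,s^*\rangle\ge0\qquad\text{for all }s\in B. \tag{3.12}$$

Our Liapunov function is

$$V(x)=\int_{-\infty}^\infty H\big(\psi(x+\theta\mathbf 1)\big)\,d\theta,\qquad H(v)=\mathcal E(v)-\mathcal E(0)-\langle s^*,v\rangle.$$

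The next lemma shows that the averaged recursion escapes to infinity with velocity $-s^*$. Qualitative results of this kind for nonexpansive maps go back to Pazy (1971).

LEMMA 3.5. *Let $x^0=0$ and $x^{j+1}=x^j-\tau_j(s(x^j)+\epsilon^j)$, where $0<\tau_j\le1/2$. Put*

$$t_j=\sum_{i<j}\tau_i,\qquad D_j=16r+\sum_{i<j}\tau_i|\epsilon^i|^2.$$

*Then*

$$\sum_{i<j}\tau_i|s(x^i)-s^*|^2\le D_j,\qquad |x^j+t_js^*|\le2\sqrt{t_jD_j}. \tag{3.13}$$

*Proof.* Since $s^*\in B$, the function $H$ is nonnegative at all vertices and vanishes at $0$ and $\mathbf 1$. Its partial derivatives are bounded by 2. Rounding $\psi(x+\theta\mathbf 1)$ to a nearest vertex thus changes $H$ by at most $2\sum_\alpha e^{-|x_\alpha+\theta|}$, whose integral over $\theta$ is $4r$. For $|\theta|>|x|_\infty$ that vertex is $0$ or $\mathbf 1$. It follows that $V$ is finite, $V\ge-4r$, and $V(0)\le4r$.

Differentiation under the integral gives $\nabla V=s-s^*$. By Lemma 3.4 and (3.12), $\langle\nabla V,s^*\rangle\ge0$ everywhere. Hence translation by $-\tau_js^*$ does not increase $V$. Put $g=s(x^j)-s^*$. Since $\nabla V$ is 2-Lipschitz and $\tau_j\le1/2$,

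$$\begin{aligned}V(x^{j+1})&\le V\big(x^j-\tau_j(g+\epsilon^j)\big)\\&\le V(x^j)-\tau_j\langle g,g+\epsilon^j\rangle+\frac{\tau_j}2|g+\epsilon^j|^2\\&=V(x^j)-\frac{\tau_j}2|g|^2+\frac{\tau_j}2|\epsilon^j|^2.\end{aligned}$$

Summation gives the first inequality in (3.13). The second follows from

$$x^j+t_js^*=-\sum_{i<j}\tau_i\big(s(x^i)-s^*+\epsilon^i\big)$$

and the Cauchy–Schwarz inequality. □

REMARK 3.6. The function $V$ is convex. Its Hessian has nonpositive off-diagonal entries by (A2), and zero row sums because $s(x+\theta\mathbf 1)=s(x)$. A term $\varphi(v_\alpha)$ of the energy, however many wells it has, adds only the constant $\varphi(1)-\varphi(0)$ to $s_\alpha$. This is why barriers do not enter (3.1).

### 3.4. PROOF OF THEOREM 3.1

Let $G$ be the event that $k_{2N^3}\le n$ and that $[k_j,k_{j+1})$ is a sweep for every $j<2N^3$. We first show that $P(G^c)\le K/N$.

For the square wave, $k_j=4mj$, and each $|z|<m$ is visited exactly twice per period. In Design II, $4m\kappa\le4mh^2=16/N^2$. So in Designs I and II, $G$ holds surely for large $N$.

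In Design III, each interval consists of $\rho$ independent excursions of a simple random walk and visits $0$ exactly $\rho$ times. Let $X$ be the number of visits to $z$ in one excursion, where $0<|z|<m$. By gambler's ruin,

$$P(X\ge i)=q(1-q)^{i-1},\qquad q=\frac1{2|z|},\quad i\ge1.$$

Thus $EX=1$ and $EX^l\le l!\,q^{1-l}\le l!\,(2m)^{l-1}$. By Bernstein's inequality, a sum of $\rho$ independent copies deviates from $\rho$ by more than $\rho/N$ with probability at most

$$2\exp\Big(-\frac{\rho}{12mN^2}\Big)=2e^{-N/48}.$$

There are at most $16N^{12}$ pairs $(j,z)$ to consider.

The duration $\zeta$ of an excursion satisfies $P(\zeta>i)\le Ki^{-1/2}$. Therefore

$$P(k_{2N^3}>n)\le\frac{2N^3\rho\,E\min(\zeta,n)}{n}\le\frac{KN^{15}}{\sqrt n}=\frac KN.$$

Since $\kappa=0$ and $n\le e^N$ for large $N$, we obtain $P(G^c)\le K/N$.

The oscillation of $\mathcal E$ is at most $r$, so $G^c$ contributes at most $Kr/N$ to each bound in (3.1). Fix a noise sequence in $G$. From now on, $E$ averages over $J$ and $Z$ only.

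Put $x^j=y_{k_j}$. By induction, Lemma 3.3 applies to every sweep, because (3.8) gives $|x^j|_\infty\le3j/(2N)\le3N^2$. So Lemma 3.5 applies with $\tau_j=1/N$ and $|\epsilon^j|^2\le Kr/N^2$. It follows that $D_{2N^3}\le Kr$. Since $t_J\ge N^2$, (3.13) gives

$$E|s(x^J)-s^*|^2\le\frac{Kr}{N^2},\qquad\Big|\frac{x^J}{t_J}+s^*\Big|\le\frac{K\sqrt r}{N}.$$

Hence $E|s(x^J)+x^J/t_J|_1\le Kr/N$.

The variable $\theta=hZ$ is uniform on a grid of mesh $h$ in $[0,N)$ and is independent of $J$. Thus $\theta/t_J\le1/N$, and

$$E\,e^{-|x^J_\alpha+\theta|}\le\frac hN\,\sup_u\sum_{z\in\mathbb Z}e^{-|u+hz|}\le\frac KN. \tag{3.14}$$

Now (3.11) yields $E\,U(x^J+\theta\mathbf 1)-\mathcal E_*\le Kr/N$.

Since $Z<m$, the index $\nu$ lies in the sweep $[k_J,k_{J+1})$, and $S_\nu=Z$. By (3.7), $|y_\nu-x^J-\theta\mathbf 1|_\infty\le K/N$. Together with (3.3), this proves the second bound in (3.1). The third follows from (3.14), since $|v_\nu-\widehat v_\nu|_1\le\sum_\alpha e^{-|y_{\alpha,\nu}|}$. The first follows from these two and (A1). □

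## 4. Modifications and extensions

We first allow minimizers anywhere in the cube. We then give a single run that needs no prescribed accuracy. Finally, we show that neither the sharing nor (A2) can be dropped.

### 4.1. MINIMIZATION OVER THE WHOLE HYPERCUBE

Represent the variable $v_\alpha$ by the mean $\bar w_\alpha$ of $N$ nodes $w_{\alpha,1},\dots,w_{\alpha,N}$. Using one node per level follows Ishikawa (2003) and Bach (2019). The form below needs no ordering constraints and preserves (A1). Define

$$\widetilde{\mathcal E}(w)=\frac N2\Big[\mathcal E(\bar w)+\sum_\alpha Q_\alpha(w)\Big],\qquad Q_\alpha(w)=\sum_{i=1}^N\frac{2i-1}{2N^2}\,w_{\alpha,i}-\frac{\bar w_\alpha^2}{2}.$$

THEOREM 4.1. *Let $\mathcal E$ satisfy* (A1) *and* (A2), *and let $N\ge N_0$. Run any of the three designs on the network of $Nr$ nodes with energy $\widetilde{\mathcal E}$. Then*

$$E\,\mathcal E(\bar w_\nu)-\min_{[0,1]^r}\mathcal E\le Kr/N.$$

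*Proof.* The derivatives of $\widetilde{\mathcal E}$ are

$$\frac{\partial\widetilde{\mathcal E}}{\partial w_{\alpha,i}}=\frac12\Big[\partial_\alpha\mathcal E+\frac{2i-1}{2N}-\bar w_\alpha\Big],\qquad \frac{\partial^2\widetilde{\mathcal E}}{\partial w_{\alpha,i}\,\partial w_{\gamma,l}}=\frac{\partial_\alpha\partial_\gamma\mathcal E-I_{\{\alpha=\gamma\}}}{2N}.$$

Hence $\widetilde{\mathcal E}$ satisfies (A1) and (A2). Next,

$$\Big(\sum_iw_{\alpha,i}\Big)^2=\sum_iw_{\alpha,i}\Big(w_{\alpha,i}+2\sum_{l<i}w_{\alpha,l}\Big)\le\sum_i(2i-1)w_{\alpha,i}.$$

So $Q_\alpha\ge0$, with equality at the vectors $(1,\dots,1,0,\dots,0)$. Rounding a minimizer of $\mathcal E$ to multiples of $1/N$ therefore gives $\widetilde{\mathcal E}_*\le(N/2)(\min\mathcal E+r/N)$. By Theorem 3.1,

$$\frac N2\,E\,\mathcal E(\bar w_\nu)\le E\,\widetilde{\mathcal E}(w_\nu)\le\widetilde{\mathcal E}_*+Kr.$$

Dividing by $N/2$ completes the proof. □

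### 4.2. DECREASING STEP-SIZE ALGORITHMS

For $j=0,1,\dots$, run one period of Design I with $N_j=N_0+\lceil j^{1/3}\rceil$ in place of $N$. Each period starts from the state left by the previous one. Let $k_j$ be the step at which period $j$ begins. This algorithm is deterministic.

THEOREM 4.2. *Assume* (A1) *and* (A2), *and suppose that $\mathcal E$ has a unique best vertex $v^*$. Then*

$$\lim_{j\to\infty}k_j^{-1/3}\ln|v_{k_j}-v^*|_\infty=-\tfrac34\min_\alpha|s^*_\alpha|<0.$$

*Proof.* Put $\tau_j=1/N_j$. Then $t_j\le1+\frac32j^{2/3}\le\frac32N_j^2$. By induction, $|y_{k_j}|_\infty\le\frac32t_j\le3N_j^2$, and Lemma 3.3 applies to each period. In Lemma 3.5 we have

$$D_j\le16r+Kr\sum_{i<j}N_i^{-3}\le Kr\ln(j+2).$$

Hence $y_{k_j}/t_j\to-s^*$. Also $k_j=\sum_{i<j}16N_i^3\sim8j^2$, so $t_j\sim\frac32j^{2/3}\sim\frac34k_j^{1/3}$.

By the minimum-norm-point theorem (Fujishige, 2005, Section 7.1), both $\{\alpha:s^*_\alpha<0\}$ and $\{\alpha:s^*_\alpha\le0\}$ minimize $F$. By uniqueness, no $s^*_\alpha$ vanishes, and $v^*_\alpha=1$ exactly when $s^*_\alpha<0$. The claim follows because $\ln\psi(-|y|)\sim-|y|$ as $|y|\to\infty$. □

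### 4.3. INDEPENDENT NOISE AND LOWER BOUNDS

In this subsection, (2.1) may have arbitrary deterministic gains $a_k,b_k,c_k$ and arbitrary real noise. Both are chosen without reference to the energy. To accommodate unbounded noise, each step is followed by projection or reflection into $[0,1]$.

THEOREM 4.3. (a) *Partition the nodes into groups of size at most $l$. Suppose that the law of the array $\{W_{\alpha,k}\}$ is unchanged when all the entries of any one group change sign. There is an energy satisfying* (A1) *and* (A2), *depending only on $r$, such that for every $n$,*

$$P\Big(\min_{k\le n}\mathcal E(v_k)-\mathcal E_*<\frac r{96}\Big)\le n\,e^{-r/(8l)}. \tag{4.1}$$

(b) *For any noise whatsoever and any $n$, there is an energy satisfying* (A1) *for which* (4.1) *holds with $l=1$.*

*Proof.* For $\xi\in\{-1,1\}^r$, let

$$M_\xi(v)=\frac1r\sum_\alpha\xi_\alpha\big(v_\alpha-\tfrac12\big),\qquad \mathcal E^\xi(v)=-\frac{2r}3\big(M_\xi(v)-\tfrac14\big)_+^3.$$

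Since $M_\xi\le1/2$, each $\mathcal E^\xi$ satisfies (A1) and has $\mathcal E^\xi_*=-r/96$. The energy $\mathcal E^{\mathbf 1}$ also satisfies (A2).

Let $v^0_k$ be the run with zero energy and the same noise. If $M_\xi(v^0_k)\le1/4$ for all $k\le n$, then the run with energy $\mathcal E^\xi$ coincides with $v^0_k$ up to step $n$, and its energy stays at zero. It suffices to bound $P(M_\xi(v^0_k)>1/4)$ for $1\le k\le n$.

(a) We have $f(1-v)=f(v)$ and $f'(1-v)=-f'(v)$. So changing the sign of a group's noise changes the sign of $v^0_{\alpha,k}-1/2$ on that group and leaves the other nodes unaffected. Thus $M_{\mathbf 1}(v^0_k)$ has the law of $M_\xi(v^0_k)$, where $\xi$ assigns an independent fair sign to each group.

The sum of the squared group sizes is at most $lr$. Hoeffding's inequality, conditional on $v^0_k$, bounds the probability by $e^{-r/(8l)}$. Sum over $k$.

(b) Draw $\xi$ uniformly and independently of the noise. The same estimate gives (4.1) with $l=1$ on average over $\xi$, and hence for some $\xi$. □

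Part (a) with $l=1$ covers independent Gaussian, Bernoulli and Cauchy noise, and isotropic multivariate Cauchy noise. It also covers the square wave when each node receives it with its own random sign. The gain in Theorem 3.1 is therefore due to the sharing.

REMARK 4.4. Whatever the noise, the first bound in (3.1) cannot hold with a per-node rate $o(1/n)$. Take $r=n+1$ and

$$\mathcal E^\pm(v)=\tfrac18\sum_{\alpha<r}(v_\alpha-v_{\alpha+1})^2\pm\tfrac18v_1.$$

Both energies satisfy (A1) and (A2). Their best vertices are $0$ and $\mathbf 1$, and every other vertex is worse by at least $1/8$. Node $r$ is unaffected by the sign during the first $n$ steps. So for one of the signs, the expected error per node is at least $1/(16(n+1))$.

## 5. Applications to image processing

### 5.1. SEGMENTATION OF TWO-REGION IMAGES

For two regions, the energy (5.1) of Yin and Kelly (2002) has nodes $v_1,v_2$ at each pixel. It is the sum of linear data terms, squared differences between neighboring pixels, and a penalty at each pixel. In the variables $v_1$ and $w=1-v_2$, the penalty is

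$$\lambda\big[v_1(1-v_1)+v_2(1-v_2)+(1-v_1-v_2)^2\big]=\lambda(v_1+w-2v_1w).$$

Thus (A2) holds for all data and all $\lambda\ge0$. The substitution amounts to feeding $-W_k$ to the second node of each pixel. Theorem 3.1 therefore applies to their network, with $L$ in Remark 2.1 determined by the weights and the largest data term.

We now estimate the number of wrongly labeled pixels, using one node per pixel. A fixed true image on a rectangle of $r$ pixels has intensities $\mu_1\ne\mu_2$. It is observed as $Y$ in i.i.d. $N(0,\sigma^2)$ noise. Put

$$\mathcal E(v)=\sum_\alpha d_\alpha v_\alpha+\beta\sum_{\alpha\sim\gamma}(v_\alpha-v_\gamma)^2+\lambda\sum_\alpha v_\alpha(1-v_\alpha),\qquad d_\alpha=\frac{(Y_\alpha-\mu_1)^2-(Y_\alpha-\mu_2)^2}{2\sigma^2}. \tag{5.1}$$

Here $\beta>0$, $\lambda\ge0$, and the middle sum runs over unordered pairs in the four- or eight-neighbor graph. The $d_\alpha$ are independent Gaussian variables with a common variance, and their means depend only on the true labels.

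Let $A_\eta$ be the almost surely unique minimizer of $F(A)+\eta|A|$. The maximum a posteriori (MAP) segmentation is $A_0$.

Clip each $d_\alpha$ to $[-8\beta-2,\,8\beta+2]$. This does not alter $A_\eta$ for $|\eta|\le1$, since the label of a clipped pixel is forced both before and after clipping. From now on, $\mathcal E$ and $F$ refer to the clipped data, and $L$ depends only on $\beta$ and $\lambda$. Run any of the three designs with $a$ divided by $L$, and write $\widehat v_\nu=1_{\widehat A}$.

Let $\Gamma$ be the set of pixels that lie on the frame or have a neighbor with a different true label.

THEOREM 5.1. *There is a constant $C$, depending only on $\beta$, $\lambda$ and $|\mu_1-\mu_2|/\sigma$, such that the following hold for every true image and every $N\ge N_0$.*

(a) $P(\widehat A\ne A_0)\le Cr/\sqrt N$.

(b) *For the four-neighbor graph,*

$$\frac1r\,E|\widehat A\,\triangle\,A_0|\le C\Big(\sqrt{\frac{\ln N}{N}}+\frac{|\Gamma|}{r}\Big).$$

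For (b) we use Theorem 1.1 of Aizenman et al. (2020) at zero temperature; see also Ding and Xia (2021). It concerns the nearest-neighbor Ising ferromagnet on $\mathbb Z^2$ with i.i.d. nondegenerate Gaussian fields of any mean. On a ball of radius $R$, the ground states with plus and minus boundary conditions differ at the center with probability at most $C_1e^{-c_1R}$. The constants $C_1,c_1>0$ depend only on the ratio of the coupling to the standard deviation of the field.

*Proof.* Theorem 3.1 gives

$$E\big[F(\widehat A)-F(A_0)\big]\le Cr/N. \tag{5.2}$$

(a) We use the isolation argument of Mulmuley et al. (1987). The difference between the least energies with $v_\alpha=1$ and with $v_\alpha=0$ is the clipped $d_\alpha$ plus a quantity in $[-8\beta,8\beta]$ that depends only on the other data. For $\varepsilon\le1$, this difference has absolute value at most $\varepsilon$ with probability at most $C\varepsilon$.

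So, except with probability $Cr\varepsilon$, every $A\ne A_0$ has $F(A)-F(A_0)>\varepsilon$. By (5.2) and Markov's inequality,

$$P(\widehat A\ne A_0)\le Cr\varepsilon+\frac{Cr}{N\varepsilon}.$$

Take $\varepsilon=N^{-1/2}$.

(b) Let $0<\eta\le1$. Submodularity and the optimality of $A_\eta$ give, for any $A$,

$$F(A)-F(A_0)\ge F(A)-F(A\cup A_\eta)\ge F(A\cap A_\eta)-F(A_\eta)\ge\eta|A_\eta\setminus A|.$$

Symmetrically, $F(A)-F(A_0)\ge\eta|A\setminus A_{-\eta}|$. Taking $A=A_0$ shows that $A_\eta\subset A_0\subset A_{-\eta}$. Taking $A=\widehat A$ and using (5.2) gives

$$E|\widehat A\,\triangle\,A_0|\le\frac{Cr}{N\eta}+\sum_\alpha\big[P(\alpha\in A_{-\eta})-P(\alpha\in A_\eta)\big]. \tag{5.3}$$

Fix an integer $R\ge1$, and let $R_\alpha=\min\{R,\operatorname{dist}(\alpha,\Gamma)\}$. The ball of radius $R_\alpha$ about $\alpha$ lies in one region of the image. In the spins $2v-1$, the unclipped problem defining $A_{\pm\eta}$ is there an Ising ferromagnet with i.i.d. Gaussian fields.

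Ground states are monotone in the boundary condition. So we may bound the first probability in (5.3) from above by imposing plus boundary conditions on the ball, and the second from below by imposing minus boundary conditions.

The two field distributions on the ball differ by a shift of order $\eta$ in at most $(2R+1)^2$ independent Gaussian coordinates. Their total variation distance is thus at most $CR\eta$. The $\alpha$th summand in (5.3) is therefore at most $C_1e^{-c_1R_\alpha}+CR\eta$.

Finally, $\sum_\alpha e^{-c_1R_\alpha}\le re^{-c_1R}+C|\Gamma|$. Choose $R=\lceil c_1^{-1}\ln N\rceil$ and $\eta=(N\ln N)^{-1/2}$. □

By (a), Design I returns the exact MAP segmentation with probability at least $1-\delta$ within $O((r/\delta)^{12})$ parallel steps.

### 5.2. RESTORATION WITH NONCONVEX DATA TERMS

Consider gray-level energies on the same graphs,

$$\mathcal E(v)=\sum_\alpha\varphi_\alpha(v_\alpha)+\sum_{\alpha\sim\gamma}\chi(v_\alpha-v_\gamma).$$

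Suppose that $\chi$ is convex and $C^2$, and that the $\varphi_\alpha$ are $C^2$ with uniformly bounded first and second derivatives. The $\varphi_\alpha$ may have any number of wells. Then (A2) holds, and (A1) holds after division by a constant independent of $r$. Theorem 4.1 gives the global minimum with a per-pixel error $O(n^{-1/6})$ under Design I, for images of every size.

## 6. Conclusion

For smooth submodular energies, a digital diffusion network with suitable gains has a polynomial rate of convergence, independent of its size, when its nodes share one noise source. Symmetric noise that is independent across nodes cannot achieve this on the same class, however heavy its tails.

Several questions remain.

- We have not optimized the exponents or the constants. The best exponent lies between $1/6$ and $1$.
- The analysis assumes exact arithmetic. The iterates come exponentially close to the faces of the cube, so an implementation should store $y_k$ in place of $v_k$.
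- The energy in Theorem 4.3(a) couples all the nodes. We have no comparable lower bound for nearest-neighbor energies.
- Blurred images and Potts models with three or more labels violate (A2) in general. It would be useful to know what guarantees a few shared noise sources can give for them.
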